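\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\z}{\mathbf z}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bA}{\mathbf A}
\newcommand{\bT}{\mathbf T}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bG}{\mathbf G}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\sM}{\mathsf M}
\newcommand{\sK}{\mathsf K}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sD}{\mathsf D}
\newcommand{\df}{\mathrm{df}}
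\newcommand{\HS}{\mathrm{HS}}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}

\title{Adaptive Learning of Density Ratios in RKHS\\ with the Exact Minimax Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ratio of two probability densities is often learned by minimizing a Bregman divergence over a reproducing kernel Hilbert space (RKHS). The known adaptive error bounds for this approach identify only the exponent of the sample size. We determine the best possible error up to a factor $1+o(1)$. For self-concordant losses we construct one estimator that uses neither the regularity of the density ratio nor the capacity of the space. It satisfies an oracle inequality over monotone spectral filters with leading constant $1+o(1)$, and therefore attains the known rate with Pinsker's constant and without saturation. For polynomially decaying eigenvalues we find the exact local minimax risk and prove that the same estimator attains it. The results cover least-squares importance fitting and the logistic, exponential and square losses.
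\end{abstract}

\section{Introduction}

\subsection{Problem}

Consider probability measures $P\ll Q$ on a space $\X$. We wish to learn the density ratio $\beta=\mathrm dP/\mathrm dQ$ from $m$ observations of $P$ and $n$ observations of $Q$, and we write $N:=m+n$. Many methods fit a model $\beta_f$, indexed by a function $f$ in an RKHS $\cH$, by minimizing an empirical version of
\begin{equation}\label{eq:tik}
B(f)+\frac\lambda2\norm f^2,
\end{equation}
where $B(f)$ is a Bregman divergence between $\beta$ and $\beta_f$ \citep{sugiyama}. Let $f_\cH$ minimize $B$ over $\cH$.

The main theorem of \citet[Theorem~2]{zkp} concerns a Lepskii-type choice of $\lambda$ in Eq.~\eqref{eq:tik}. Under a source condition with index $r\in(0,\frac12]$ and a capacity condition with index $\alpha\ge1$, the resulting estimator $f$ satisfies, with high probability,
\begin{equation}\label{eq:old}
B(f)-B(f_\cH)\le C\,N^{-\frac{2a}{2a+1}},\qquad a:=\alpha\left(r+\tfrac12\right).
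\end{equation}
The rule does not use $r$, but it needs $\alpha$ and the constant in the capacity condition. The quantity $C$ contains a numerical factor above $10^9$. Those authors also ask whether the rate is minimax optimal for losses other than the square loss.

We study the exact form of this question. What is the smallest achievable error, constant included, and can it be reached without knowledge of regularity or capacity?

\subsection{Results}

All our upper bounds hold for a single estimator $\widehat f$. It corrects the minimizers of Eq.~\eqref{eq:tik} by regularized Newton steps and then forms a convex combination of the results on a small hold-out sample.

The first result (Theorem~\ref{thm:oracle}) is an oracle inequality that requires no capacity condition. Up to a factor $1+O(1/\log N)$ and a remainder $(\log N)^C/N$, the error of $\widehat f$ is at most the risk of the best monotone spectral filter of the unknown Hessian. The variance in this risk carries a small inflation, which is asymptotically irrelevant for power-law spectra.

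The second result (Theorem~\ref{thm:rate}) improves Eq.~\eqref{eq:old}. For every $r>0$ and $\alpha\ge1$, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:pinsker}
B(\widehat f)-B(f_\cH)\le(1+o(1))\,C^*N^{-\frac{2a}{2a+1}},\qquad
C^*:=\big((2a+1)L^2\big)^{\frac1{2a+1}}\Big(\frac{Da}{a+1}\Big)^{\frac{2a}{2a+1}}.
\end{equation}
Here $L$ and $D$ are the constants in the source and capacity conditions. The estimator knows none of $r,\alpha,L,D$.

The third and main result (Theorem~\ref{thm:minimax}) gives the asymptotically exact minimax risk around any regular pair $(P,Q)$ with polynomial eigenvalue decay, and shows that $\widehat f$ attains it. No condition on the eigenfunctions is needed. This answers the question of \citet{zkp}, with the exact constant, for all four losses they consider. It also shows that $C^*$ cannot be reduced (Corollary~\ref{cor:pinsker}).

\subsection{Related Work}

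Eq.~\eqref{eq:old} builds on the analysis of self-concordant losses by \citet{bach} and \citet{marteau}. For $r>\frac12$, the rate is stated for iterated Tikhonov regularization by \citet{beugnot} and, for density ratios, by \citet{gruber24}, with parameters that depend on $r$ and $\alpha$. Closest to our method is the work of \citet{gruber26}, who aggregate density ratio estimators in order to adapt to unknown smoothness. Spectral methods for the least-squares case are studied by \citet{nguyen} and \citet{liu}. These works concern rates. To our knowledge, neither an oracle inequality with leading constant one nor an exact minimax constant has been published for the setting of Eq.~\eqref{eq:old}.

Exact constants originate with \citet{pinsker}, and monotone oracles in the Gaussian sequence model are studied by \citet{cavalier}. \citet{efromovich} obtains exact constants for classical smoothness classes in general regression models. For kernel regression, \citet{lu} find the Pinsker bound on high-dimensional spheres, where the design is uniform and the eigenfunctions are known. \citet{li} derive exact learning curves of least-squares spectral algorithms by contour integration. \citet{pathak} characterize minimax risks of linear models under elliptical constraints by a variational problem like our Eq.~\eqref{eq:PN}. Our setting has a difficulty that is absent from these works. The operator that defines both the smoothness class and the local error norm is the Hessian at the unknown target, so it moves with the target.

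We borrow several techniques. Newton steps with a spectral filter are standard for nonlinear inverse problems \citep{bakushinsky}, and one-step corrections are standard in statistics \citep{vaart}. Our filter is the Butterworth filter, whose partial fraction expansion is used in numerical linear algebra \citep{austin}. Aggregation on a vanishing fraction of the sample was used for sharp adaptation by \citet{rigollet}. The duality between linear minimax and linear Bayes estimation is classical \citep{pilz}, as is the proof of Pinsker's lower bound by the van Trees inequality \citep{belitser}.

\section{Notation and Auxiliaries}

\subsection{Bregman Divergence as Excess Risk}

Let $\rho$ be the law of $(x,y)$ on $\X\times\{-1,1\}$ under which $y$ is uniform, $x\sim P$ given $y=1$, and $x\sim Q$ given $y=-1$. We identify $\rho$ with the pair $(P,Q)$ and use the sampling model of \citet{zkp}.

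\begin{assumption}[data]\label{ass:data}
The sample $\z$ consists of $N$ independent draws from $\rho$.
\end{assumption}

\begin{assumption}[kernel and loss]\label{ass:loss}
The RKHS $\cH$ is separable, with measurable kernel $k$ and $k(x,x)\le\kappa^2$. For $y=\pm1$, the loss $t\mapsto\ell(y,t)$ is convex and three times continuously differentiable, and $|\ell'''|\le R\ell''$. There is an increasing bijection $\eta$ from an open interval $\mathcal I$ onto $(0,1)$ such that every $t\in\mathcal I$ minimizes $\eta(t)\ell(1,\cdot)+(1-\eta(t))\ell(-1,\cdot)$.
\end{assumption}

The inequality $|\ell'''|\le R\ell''$ is the scalar form of generalized self-concordance, and $\eta$ is the inverse link. The density ratio model is $\beta_f:=\eta(f)/(1-\eta(f))$. Put $\cR(f):=\E\,\ell(y,f(x))$ and let $f^*$ be the Bayes classifier. By \citet[Proposition~3]{menon}, the Bregman divergence associated with $\ell$ is $B(f)=2(\cR(f)-\cR(f^*))$. We use this expression for all real-valued $f$, so that the error to be bounded is
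\[
\cE(f):=B(f)-B(f_\cH)=2\big(\cR(f)-\cR(f_\cH)\big).
\]

\begin{example}\label{ex:losses}
The four methods treated by \citet{zkp} satisfy the conditions on the loss. The functions $V$ and $\chi$ are defined in Section~\ref{sec:minimax}.
\[
\begin{array}{l|ccccc}
&\ell(1,t)&\ell(-1,t)&\eta(t)&V(t)&\chi(t)\\\hline
\text{KuLSIF}&-t&t^2/2&t/(1+t)&t(1+t)&(t-1)/2\\
\text{LR}&\log(1+e^{-t})&\log(1+e^t)&1/(1+e^{-t})&1&\sinh t\\
\text{Exp}&e^{-t}&e^t&1/(1+e^{-2t})&\cosh t&(\sinh t)/2\\
\text{SQ}&(1-t)^2&(1+t)^2&(1+t)/2&2(1-t^2)&t/4
\end{array}
\]
\end{example}

\subsection{Regularity and Capacity}

Write $k_x:=k(x,\cdot)$. For a positive operator $\bA$, put $\bA_\lambda:=\bA+\lambda I$ and $\norm h_\bA:=\norm{\bA^{1/2}h}$. The Hessian and the gradient covariance at $f_\cH$ are
\[
\bH:=\E\big[\ell''(y,f_\cH(x))\,k_x\otimes k_x\big],\qquad
\bS:=\E\big[\ell'(y,f_\cH(x))^2\,k_x\otimes k_x\big].
\]

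\begin{assumption}[source and noise]\label{ass:source}
The risk has a minimizer $f_\cH$ over $\cH$, and for some $r,L,M>0$,
\[
f_\cH=\bH^rv\ \text{ with }\norm v\le L,\qquad\norm{f_\cH}\le M,\qquad\bS\preceq M\bH.
\]
\end{assumption}

The last condition is not assumed by \citet{zkp}. For LR, Exp and SQ it always holds with some $M$, because $(\ell')^2/\ell''$ is bounded on bounded sets. For KuLSIF it holds when $\beta$ is bounded, in particular when $\beta\in\cH$. Throughout, $s:=r+\frac12$.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the positive eigenvalues of $\bH$. Choose orthogonal eigenvectors $e_j$ with $\norm{e_j}_\bH=1$, and put $\nu_j:=\langle e_j,\bS e_j\rangle$. We measure capacity by
\[
\df_\lambda:=\Tr(\bS\bH_\lambda^{-1})=\sum_j\frac{\nu_j\sigma_j}{\sigma_j+\lambda},\qquad
\cN(\lambda):=\sum_{j:\,\sigma_j\ge\lambda}\nu_j\le2\,\df_\lambda.
\]

\begin{assumption}[capacity]\label{ass:capacity}
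For some $\alpha\ge1$ and $D>0$, we have $\cN(t)\le Dt^{-1/\alpha}+M$ for all $t>0$.
\end{assumption}

The condition $\df_\lambda\le Q_0\lambda^{-1/\alpha}$ of \citet{zkp} implies Assumption~\ref{ass:capacity} with $D=2Q_0$.

\section{Error Bounds with Leading Constant One}

\subsection{Aggregation of Corrected Tikhonov Estimators}\label{sec:estimator}

Put $\Lambda:=\log N$, $q:=\lceil\Lambda^2\rceil+1$ and $\mathcal G:=\{e^{-i/\Lambda}:i=0,\dots,\lceil\Lambda^2\rceil\}$. Define
\[
\phi_\lambda(t):=\frac{t^q}{t^q+\lambda^q},\qquad\psi_\lambda:=1-\phi_\lambda,\qquad g_\lambda(t):=\frac{t^{q-1}}{t^q+\lambda^q}.
\]
For a subsample $\z'$, let $\widehat\cR$ be its empirical risk and $\widehat\bH(u):=\nabla^2\widehat\cR(u)$. Start from the minimizer $u_0$ of $\widehat\cR(u)+\frac\lambda2\norm u^2$ and iterate
\begin{equation}\label{eq:iteration}
u_{i+1}:=g_\lambda\big(\widehat\bH(u_i)\big)\big[\widehat\bH(u_i)u_i-\nabla\widehat\cR(u_i)\big],\qquad f^\lambda_{\z'}:=u_{\lceil\Lambda\rceil}.
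\end{equation}

Split $\z$ into three parts $\z_0,\z_1,\z_2$ with $|\z_0|=|\z_2|=\lceil N/\Lambda\rceil$. The \emph{dictionary} consists of the functions $f^\lambda_{\z_1}$, $\lambda\in\mathcal G$, and possibly further functions computed from $\z_0\cup\z_1$, at most $\Lambda^{11}$ in total. Every member of norm larger than $\log\Lambda$ is replaced by $0$. The estimator $\widehat f$ minimizes the empirical risk on $\z_2$ over the convex hull of the dictionary. All minimizers are selected measurably.

The further functions are specified in Subsection~\ref{sec:efficient}. The results of the present section hold with or without them.

\subsection{Oracle Inequality and Error Rate}

A \emph{monotone filter} is a non-decreasing, right-continuous function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=0$. Examples are given by Tikhonov regularization and its iterates, gradient flow and spectral cut-off. For $\varepsilon\ge0$, define
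\begin{gather*}
b(\phi):=\norm{(I-\phi(\bH))f_\cH}_\bH,\qquad
\var_\varepsilon(\phi):=\frac1N\sum_j\nu_j\,\phi(e^\varepsilon\sigma_j)^2,\\
\mathcal O_\varepsilon(\phi):=b(\phi)^2+\var_\varepsilon(\phi)+\frac\varepsilon N\sup_{t>0}\phi(t)^2\df_t,
\end{gather*}
where the last term is absent if $\varepsilon=0$. Thus $\mathcal O_0(\phi)$ is the risk of the filter in the ideal model where $\bH$ is known and the coefficient of $f_\cH$ along $e_j$ is observed with variance $\nu_j/N$.

\begin{thm}\label{thm:oracle}
Let Assumptions~\ref{ass:data}--\ref{ass:source} hold. There are $C$ and $N_0$, depending only on $\ell,\kappa,r,L,M$, such that for $N\ge N_0$, with probability at least $1-N^{-2}$,
\[
B(\widehat f)-B(f_\cH)\le\Big(1+\frac C{\log N}\Big)\inf_{\phi\ \mathrm{monotone}}\mathcal O_{3/\log N}(\phi)+\frac{(\log N)^C}N.
\]
The same bound holds in expectation.
\end{thm}

\begin{remark}
Suppose that $\cN(t)\sim Dt^{-1/\alpha}$ as $t\to0$, with $\alpha>1$. We have
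\begin{equation}\label{eq:fubini}
N\var_\varepsilon(\phi)=\int\cN(e^{-\varepsilon}t)\diff\phi^2(t),\qquad
\df_\lambda=\int_0^\infty\frac{\lambda\,\cN(t)}{(t+\lambda)^2}\diff t,
\end{equation}
and $\phi(t)^2\cN(t)\le N\var_0(\phi)$. Hence $\mathcal O_{3/\log N}\le(1+o(1))\mathcal O_0+\Lambda/N$ uniformly in $\phi$. In this case $\widehat f$ matches the ideal risk $\inf_\phi\mathcal O_0(\phi)$ for each individual target, up to a factor $1+o(1)$ and the remainder. Eq.~\eqref{eq:old}, by contrast, reflects the worst target in a class.
\end{remark}

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{ass:data}--\ref{ass:capacity} hold with any $r>0$ and $\alpha\ge1$. Let $a=\alpha s$ and let $C^*$ be as in Eq.~\eqref{eq:pinsker}. There are $C$ and $N_0$, depending only on $\ell,\kappa,r,L,M,\alpha,D$, such that for $N\ge N_0$, with probability at least $1-N^{-2}$ and in expectation,
\[
B(\widehat f)-B(f_\cH)\le\Big(1+\frac C{\log N}\Big)\,C^*\,N^{-\frac{2r\alpha+\alpha}{2r\alpha+\alpha+1}}.
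\]
\end{thm}

\begin{remark}
Compared with \citet[Theorem~2]{zkp}, the restriction $r\le\frac12$ is removed, the capacity need not be known, and the constant is the best possible. Neither Theorem~\ref{thm:oracle} nor Theorem~\ref{thm:rate} requires $f^*\in\cH$.
\end{remark}

\section{Exact Minimax Risk}\label{sec:minimax}

\subsection{The Local Problem}

On $\mathcal I$, define
\[
w:=\eta\,\ell''(1,\cdot)+(1-\eta)\,\ell''(-1,\cdot),\qquad V:=\frac{\eta(1-\eta)\,w}{(\eta')^2},\qquad\chi:=\frac{\eta-\frac12}w.
\]
We fix $r,L>0$ and a centre $\rho^\circ=(P^\circ,Q^\circ)$ with the following properties.

\begin{assumption}[regular centre]\label{ass:centre}
~
\begin{enumerate}
\item The function $\eta$ is three times continuously differentiable, and $\eta'$, $w$ and $\chi'$ are positive. The space $\cH$ contains a strictly positive function.
\item The Bayes classifier $f^\circ=\eta^{-1}(\rho^\circ(y=1|\cdot))$ belongs to $\cH$ and takes values in a compact subset of $\mathcal I$.
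\item The Hessian $\bT$ of $\rho^\circ$ at $f^\circ$ has eigenvalues $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1$, and $f^\circ=\bT^rv^\circ$ for some $v^\circ\perp\ker\bT$.
\end{enumerate}
\end{assumption}

All losses in Example~\ref{ex:losses} meet the conditions on $\eta$, $w$ and $\chi$. Differentiating the identity $\eta\ell'(1,\cdot)+(1-\eta)\ell'(-1,\cdot)=0$ gives
\begin{equation}\label{eq:score}
\ell'(y,t)=\big(\eta(t)-1_{y=1}\big)\,w(t)/\eta'(t).
\end{equation}
So if $y=1$ has probability $\eta(t)$, then $\ell'(y,t)$ has variance $wV$, and the Fisher information about $t$ is $w/V$.

Let $\gamma_N:=e^{-\sqrt{\log N}}$. The neighbourhood $\cU_N$ consists of all pairs $\rho=(P,Q)$ whose Bayes classifier $f^*$ lies in $\cH$ and which satisfy
\[
e^{-\gamma_N}\rho^\circ\le\rho\le e^{\gamma_N}\rho^\circ,\qquad\norm{f^*-f^\circ}\le\gamma_N,\qquad f^*=\bH^rv\ \text{ with }\norm{v-v^\circ}\le L.
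\]
Here $\bH$ is the Hessian of $\rho$ itself at $f^*$, as in Assumption~\ref{ass:source}.

Put $\mathrm d\mu:=w(f^\circ)\diff\rho^\circ_\X$. Then $\bT=\int k_x\otimes k_x\diff\mu$, and $\norm\cdot_\bT$ agrees with the $L^2(\mu)$-norm $\norm\cdot_\mu$. In the local problem, $(\sigma_j,e_j)$ are the eigenpairs of $\bT$, so the $e_j$ are orthonormal in $L^2(\mu)$. The Fisher information operator is $\bJ:=\int V(f^\circ)^{-1}k_x\otimes k_x\diff\mu$. For a real matrix $\sM$ with $p$ rows, let
\[
\sD:=\operatorname{diag}(\sigma_j)_{j\le p},\qquad\sJ:=(\langle e_i,\bJ e_j\rangle)_{i,j\le p},\qquad\sK(\sM):=\sM(I+\sM^\top\sJ\sM)^{-1}\sM^\top.
\]
The minimax risk will be
\begin{equation}\label{eq:PN}
\cP_N:=\frac1N\sup\big\{\Tr\sK(\sM):\ \norm{\sD^{-s}\sM}_\HS^2\le NL^2\big\},
\end{equation}
where the supremum runs over matrices of all finite sizes.

\subsection{Adaptation with Estimated Operators}\label{sec:efficient}

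A filter of the Hessian ignores the variation of the noise level $V(f^*(x))$ with $x$. We therefore add one function to the dictionary for each choice of
\[
\lambda,\tau\in\mathcal G,\qquad r',L'\in\{i/\Lambda^2:i\in\mathbb N,\ 1\le i\le\Lambda^3\}.
\]
Let $u:=f^\tau_{\z_0}$. Put $\omega(x):=1/V(u(x))$ if $u(x)\in\mathcal I$, and $\omega(x):=0$ otherwise. Let $\bA$ be the mean of $\ell''(y,u(x))k_x\otimes k_x$ over $\z_0$, and let $\widetilde\bJ$ be the same mean with the additional weight $\omega(x)$. Define $\Theta(t):=t^{r'}(1+t/(\Lambda\tau))^{-r'-1}$ and
\[
\mathcal C(\bG;\bA,\widetilde\bJ):=L'^2\,\norm{\bA^{1/2}(I-\bG\widetilde\bJ)\Theta(\bA)}^2+\frac1N\Tr(\bA\bG\widetilde\bJ\bG^*).
\]
Let $\widehat\bG$ minimize this criterion over all operators $\bG$ with $\norm{\bA_\lambda^{1/2}\bG\bA_\lambda^{1/2}}\le\Lambda^2$. Compressing $\bG$ to the span of the $k_x$ from $\z_0$ preserves the criterion and the constraint, so this is a finite-dimensional convex program. The new member of the dictionary is
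\begin{equation}\label{eq:onestep}
\check f:=u-\widehat\bG\,\xi_u,\qquad\xi_u:=\frac1{|\z_1|}\sum_{(x,y)\in\z_1}\omega(x)\,\ell'(y,u(x))\,k_x.
\end{equation}
The resulting estimator $\widehat f$ depends only on the data, the kernel and the loss.

\begin{thm}\label{thm:minimax}
Let Assumptions~\ref{ass:data}, \ref{ass:loss} and~\ref{ass:centre} hold. Then $\cP_N\asymp N^{-\frac{2r\alpha+\alpha}{2r\alpha+\alpha+1}}$ and
\[
\lim_{N\to\infty}\frac1{\cP_N}\inf_{\widetilde f}\sup_{\rho\in\cU_N}\E\,B(\widetilde f)
=\lim_{N\to\infty}\frac1{\cP_N}\sup_{\rho\in\cU_N}\E\,B(\widehat f)=1.
\]
The infimum runs over all estimators with values in the measurable functions on $\X$, including those that know $\rho^\circ$, $r$ and $L$.
\end{thm}

\begin{cor}\label{cor:pinsker}
Suppose in addition that $V(f^\circ)$ equals a constant $V_0$ and that $V_0\,\#\{j:\sigma_j\ge t\}\sim Dt^{-1/\alpha}$ as $t\to0$. Then $\cP_N\sim C^*N^{-2a/(2a+1)}$. If also $v^\circ=0$, then for every $D'>D$ there is $M$ such that, for large $N$, all members of $\cU_N$ satisfy Assumptions~\ref{ass:source} and~\ref{ass:capacity} with the constants $r,L,M,\alpha,D'$.
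\end{cor}

For LR, $V$ is constant at every centre. For LR, Exp and SQ, a centre with $P^\circ=Q^\circ$ has $f^\circ=v^\circ=0$. Since $C^*$ is continuous in $D$, no estimator can satisfy Theorem~\ref{thm:rate} for one of these three losses with $C^*$ multiplied by a factor smaller than one.

\begin{remark}
At other centres $\cP_N$ can be smaller than Pinsker's expression. Take $\X=[0,1]\times\{1,2\}$, and let $k$ be a periodic Sobolev kernel in $x_1$ plus $1_{x_2=x_2'}$. Let $x_1$ be uniform and independent of $x_2$ under both $P^\circ$ and $Q^\circ$. All but two of the $e_j$ can then be chosen as trigonometric functions of $x_1$. For these, $\nu_j$ is the arithmetic $\mu$-mean of $V(f^\circ)$, whereas $\sJ$ is diagonal and $1/\sJ_{jj}$ is the harmonic mean. The functions in Eq.~\eqref{eq:onestep} exploit this difference.
\end{remark}

\section{Verification of Details}

In the upper bounds we write $f:=f_\cH$. The letter $C$ denotes constants with the dependence stated in the theorem being proved. For Theorem~\ref{thm:minimax} they may also depend on the centre. The sample size $N$ is always large enough in terms of these constants.

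Self-concordance gives $\ell''(y,t')\le e^{R|t-t'|}\ell''(y,t)$. Since $\nabla\cR(f)=0$, Taylor's formula yields
\begin{equation}\label{eq:sc}
e^{-R\kappa\norm{u-f}}\norm{u-f}_\bH^2\le\cE(u)\le e^{R\kappa\norm{u-f}}\norm{u-f}_\bH^2,\qquad u\in\cH.
\end{equation}

\subsection{Concentration and Aggregation}

\begin{lemma}\label{lem:conc}
Let $\bar X$ be the mean of $n'$ independent copies of $X$, and let $t>0$.
\begin{enumerate}
\item[(a)] Let $X$ be a centred vector in a separable Hilbert space, with $\norm X\le U$ and $\E\langle X,h\rangle^2\le\varsigma^2$ for all unit vectors $h$. For $\epsilon\in(0,1]$, with probability at least $1-e^{-t}$,
\[
\norm{\bar X}\le(1+\epsilon)\sqrt{\E\norm X^2/n'}+\varsigma\sqrt{2t/n'}+2Ut/(\epsilon n').
\]
\item[(b)] Let $X$ be a positive operator with $\Tr X\le U$ and $\E X\preceq I$. With probability at least $1-2Ut/(e^t-t-1)$,
\[
\norm{\bar X-\E X}\le\sqrt{2Ut/n'}+Ut/(3n').
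\]
\end{enumerate}
\end{lemma}

Part (a) is the inequality of \citet{bousquet} for the linear functionals of norm at most one, after splitting its square root. One can always take $\varsigma^2=\E\norm X^2$. Part (b) is the Bernstein inequality of \citet{hsu}, applied to $\pm(X-\E X)$. It extends from matrices to operators by finite-rank compression.

\begin{lemma}\label{lem:agg}
Under Assumptions~\ref{ass:data}--\ref{ass:source}, we always have $\cE(\widehat f)\le\Lambda^C$. With probability at least $1-N^{-3}$, every $u$ in the convex hull of the dictionary satisfies $\cE(\widehat f)\le(1+C/\Lambda)\cE(u)+\Lambda^C/N$.
\end{lemma}

\begin{proof}
Condition on $\z_0\cup\z_1$. The convex hull and $f$ lie in the ball of radius $\log\Lambda$. On this ball, $|\ell'|$ and $\ell''$ are at most $\Lambda^C$, which gives the first claim.

Write $X_u:=\ell(y,u(x))-\ell(y,f(x))=\ell'(y,f(x))(u-f)(x)+Y_u$. Then $0\le Y_u\le\Lambda^C$ and $\E X_u=\E Y_u=\cE(u)/2$. By $\bS\preceq M\bH$ and Eq.~\eqref{eq:sc},
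\[
\E X_u^2\le2M\norm{u-f}_\bH^2+\Lambda^C\E Y_u\le\Lambda^C\cE(u).
\]
Bernstein's inequality on $\z_2$ gives $|\bar X_u-\E X_u|\le\E X_u/\Lambda+\Lambda^C/N$, except with probability $2\exp(-\Lambda^{13})$. The simplex of weights has a $1/N$-net in $\ell^1$ with at most $(3N)^{\Lambda^{11}}$ points, and $X_u$ is $\Lambda^C$-Lipschitz in the weights. So the bound holds on the whole convex hull with probability at least $1-N^{-3}$. Now use $\bar X_{\widehat f}\le\bar X_u$.
\end{proof}

\subsection{Linearization of the Iteration}

Put $S_\lambda:=\sqrt{(1+\df_\lambda)/N}$ and $r_0:=\min\{r,\frac12\}$. We call $\lambda$ \emph{$\vartheta$-admissible} if
\[
\lambda^{r_0}\le\vartheta\qquad\text{and}\qquad S_\lambda\le\vartheta\sqrt\lambda.
\]
In that case $\lambda\ge\lambda_\flat:=\vartheta^{-2}/N$.

\begin{lemma}\label{lem:lin}
Let Assumptions~\ref{ass:data}--\ref{ass:source} hold, let $\vartheta\le\Lambda^{-13}$, and let $\lambda$ be $\vartheta$-admissible. For $\z'\in\{\z_0,\z_1\}$, put $\xi:=\nabla\widehat\cR(f)$ and $\widehat\bH:=\widehat\bH(f)$. With probability at least $1-N^{-3}$,
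\begin{gather}
\pm(\widehat\bH-\bH)\preceq C\Lambda\vartheta\,\bH_{\lambda_\flat},\qquad\norm\xi_{\bH_\lambda^{-1}}\le C\Lambda S_\lambda,\label{eq:event}\\
\norm{f^\lambda_{\z'}-f}\le2\Lambda^4\vartheta,\label{eq:close}\\
\norm{f^\lambda_{\z'}-f+\psi_\lambda(\bH)f+g_\lambda(\bH)\xi}_{\bH_\lambda}\le C\Lambda^9\vartheta\big(b(\phi_\lambda)+S_\lambda\big)+C\Lambda^6/\sqrt N.\label{eq:lin}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: complex regularization parameters.} Let $\zeta$ range over the points $\lambda e^{\mathrm i\pi(2j-1-q)/q}$, $j=1,\dots,q$. Then $t^q+\lambda^q=\prod_\zeta(t+\zeta)$. For $t\ge0$, logarithmic differentiation and the bound $|\arg\zeta|\le\pi-\pi/q$ give
\begin{equation}\label{eq:pf}
g_\lambda(t)=\frac1q\sum_\zeta\frac1{t+\zeta},\qquad\psi_\lambda(t)=\frac1q\sum_\zeta\frac\zeta{t+\zeta},\qquad|t+\zeta|\ge(t+\lambda)\sin\frac\pi{2q}\ge\frac{t+\lambda}q.
\end{equation}
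In the complexification of $\cH$, define
\[
h_\zeta:=-(\bH+\zeta)^{-1}(\xi+\zeta f),\qquad\bar h:=\frac1q\sum_\zeta h_\zeta=-\psi_\lambda(\bH)f-g_\lambda(\bH)\xi.
\]

\emph{Step 2: the event.} Recall that $|\z'|\ge N/\Lambda$. Apply Lemma~\ref{lem:conc}(b) to the summands of $\bH_{\lambda_\flat}^{-1/2}\widehat\bH\bH_{\lambda_\flat}^{-1/2}$, with $U=C/\lambda_\flat$ and $t=6\Lambda$. Apply part (a) to the summands of $\bH_\lambda^{-1/2}\xi$, with $U=C/\sqrt\lambda\le C\vartheta\sqrt N$, $\epsilon=1$ and $t=4\Lambda$. This gives Eq.~\eqref{eq:event}.

The vector $f_\zeta:=\zeta(\bH+\zeta)^{-1}f$ is deterministic, with $\norm{f_\zeta}\le qM$ and $\norm{f_\zeta}_\bH\le qM\sqrt\lambda$. The summands of $\bH_\lambda^{-1/2}\widehat\bH f_\zeta$ therefore have norm at most $Cq/\sqrt\lambda$ and second moment at most $C\lambda^{-1}\norm{f_\zeta}_\bH^2\le Cq^2$. By part (a),
\begin{equation}\label{eq:leak}
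\norm{(\widehat\bH-\bH)f_\zeta}_{\bH_\lambda^{-1}}\le Cq\Lambda/\sqrt N\quad\text{for all }\zeta.
\end{equation}
The total failure probability is at most $(q+2)N^{-4}$. The rest of the proof is deterministic.

\emph{Step 3: the starting point.} Put $\varrho:=\Lambda^4\vartheta\le\Lambda^{-9}$. The source condition gives $\lambda\norm f_{\bH_\lambda^{-1}}\le C\lambda^{r_0+1/2}$. Hence
\begin{equation}\label{eq:small}
\norm\xi_{\bH_\lambda^{-1}}+\lambda\norm f_{\bH_\lambda^{-1}}\le C\Lambda\vartheta\sqrt\lambda,\qquad\norm{h_\zeta}_{\bH_\lambda}\le\varrho\sqrt\lambda,\qquad\norm{h_\zeta}\le\varrho.
\end{equation}
Let $\mathcal B:=\{u:\norm{u-f}_{\bH_\lambda}\le2\varrho\sqrt\lambda\}$. For $u\in\mathcal B$ we have $\norm{u-f}\le2\varrho$, and so $\widehat\bH(u)+\lambda I\succeq\bH_\lambda/4$. On the boundary of $\mathcal B$, the Tikhonov functional thus exceeds its value at $f$ by at least $\varrho^2\lambda/2-C\Lambda\vartheta\varrho\lambda>0$. By convexity, $u_0\in\mathcal B$.

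\emph{Step 4: one iteration.} Suppose $u_i\in\mathcal B$. Put $\bA:=\widehat\bH(u_i)$ and $\mathrm{rem}:=\bA(u_i-f)-\nabla\widehat\cR(u_i)+\xi$. For every $\zeta$,
\[
\bA u_i-\nabla\widehat\cR(u_i)=(\bA+\zeta)(f+h_\zeta)+(\bH-\bA)h_\zeta+\mathrm{rem}.
\]
Eqs.~\eqref{eq:iteration} and~\eqref{eq:pf} give
\[
u_{i+1}-f-\bar h=\frac1q\sum_\zeta(\bA+\zeta)^{-1}\big[(\bH-\widehat\bH)h_\zeta+(\widehat\bH-\bA)h_\zeta+\mathrm{rem}\big].
\]
By self-concordance and Eq.~\eqref{eq:small}, the vector $(\widehat\bH-\bA)h_\zeta+\mathrm{rem}$ is a sample mean of terms $c_{x,y}\,\ell''(y,f(x))k_x$ with $|c_{x,y}|\le C\varrho|u_i(x)-f(x)|$. By the Cauchy--Schwarz inequality and $\widehat\bH\preceq2\bH_{\lambda_\flat}\preceq2\bH_\lambda$, its $\bH_\lambda^{-1}$-norm is at most $C\varrho\norm{u_i-f}_{\bH_{\lambda_\flat}}$. Also $\norm{(\bA+\zeta)^{-1}h}_{\bH_\lambda}\le4q\norm h_{\bH_\lambda^{-1}}$ for all $h$. With $\Delta_i:=\norm{u_i-f-\bar h}_{\bH_\lambda}$, we obtain
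\begin{equation}\label{eq:step}
\Delta_{i+1}\le Cq\Big[\max_\zeta\norm{(\widehat\bH-\bH)h_\zeta}_{\bH_\lambda^{-1}}+\varrho\norm{u_i-f}_{\bH_{\lambda_\flat}}\Big].
\end{equation}
By Eqs.~\eqref{eq:event} and~\eqref{eq:small}, this is at most $Cq\varrho^2\sqrt\lambda\le\varrho\sqrt\lambda$. So all iterates lie in $\mathcal B$, which proves Eq.~\eqref{eq:close}.

\emph{Step 5: contraction.} Eqs.~\eqref{eq:event}, \eqref{eq:pf} and~\eqref{eq:leak} also give the finer bounds
\begin{align*}
\norm{(\widehat\bH-\bH)h_\zeta}_{\bH_\lambda^{-1}}&\le Cq\Lambda^2\vartheta S_\lambda+Cq\Lambda/\sqrt N,\\
\norm{u_i-f}_{\bH_{\lambda_\flat}}&\le\Delta_i+b(\phi_\lambda)+M\sqrt{\lambda_\flat}+Cq\Lambda S_\lambda.
\end{align*}
Insert them into Eq.~\eqref{eq:step}, and use $\varrho\sqrt{\lambda_\flat}=\Lambda^4/\sqrt N$ and $Cq\varrho\le1/e$. Then
\[
\Delta_{i+1}\le\Delta_i/e+C\Lambda^9\vartheta\big(b(\phi_\lambda)+S_\lambda\big)+C\Lambda^6/\sqrt N.
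\]
Since $\Delta_0\le1$, Eq.~\eqref{eq:lin} follows after $\lceil\Lambda\rceil$ steps.
\end{proof}

\subsection{Oracle Inequality and Error Rate}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Put $\varepsilon:=3/\Lambda$ and $\vartheta:=\Lambda^{-13}$. Fix a monotone filter $\phi$ for which $\mathcal O:=\mathcal O_\varepsilon(\phi)$ is within $1/N$ of the infimum. Let $W:=\sup_t\phi(t)S_t$, so that $W\le\sqrt{\Lambda\mathcal O}+N^{-1/2}$.

\emph{Step 1: restriction to admissible parameters.} The function $S_\lambda^2/\lambda$ is continuous and decreasing, and $\df_\lambda\le C/\lambda$. The $\vartheta$-admissible parameters therefore form an interval $[\lambda_-,\lambda_+]$ with
\[
\lambda_+=\vartheta^{1/r_0},\qquad S_{\lambda_-}=\vartheta\sqrt{\lambda_-},\qquad1/N\le\lambda_-\le C\vartheta^{-1}N^{-1/2}.
\]
Let $t_-:=e\lambda_-$. Define $\phi_c$ to be $0$ on $[0,t_-)$, equal to $\phi$ on $[t_-,\lambda_+)$, and $1$ on $[\lambda_+,\infty)$. Since $S_t^2\le eS_{et}^2$ for all $t$, we have $\phi(t_-)\sqrt{t_-}\le e\vartheta^{-1}W$. Moreover, $t_-^r$ decays polynomially in $N$. Hence
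\begin{equation}\label{eq:trunc}
b(\phi_c)\le b(\phi)+\phi(t_-)Lt_-^{r+1/2}\le b(\phi)+\Lambda^{-2}W.
\end{equation}
As $1/\lambda_+\le\Lambda^C$ and $\cN(t)\le2\,\df_t\le C/t$, we also have
\begin{equation}\label{eq:trunc2}
\var_\varepsilon(\phi_c)\le\var_\varepsilon(\phi)+\Lambda^C/N,\qquad\sup_t\phi_c(t)S_t\le W+\Lambda^C/\sqrt N.
\end{equation}

\emph{Step 2: approximation by a mixture.} The filter $\phi_c$ is the distribution function of a random variable $\tau\in[t_-,\lambda_+]$. Let $\tau'$ be the largest point of $\mathcal G$ not exceeding $e^{-1/\Lambda}\tau$. Then $\tau'>e^{-2/\Lambda}\tau$, and $\tau'$ is admissible. Let $(\pi_\lambda)_{\lambda\in\mathcal G}$ be the law of $\tau'$, and put $\widetilde\phi:=\sum\pi_\lambda\phi_\lambda$.

If $t\ge\tau$, then $\psi_{\tau'}(t)\le e^{-q/\Lambda}\le1/N$. If $e^\varepsilon t<\tau$, then $t/\tau'<e^{-1/\Lambda}$, and so $\phi_{\tau'}(t)\le N^{-1}\sqrt{t/\tau'}\le\sqrt{t/N}$. Averaging over $\tau$ gives
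\[
1-\widetilde\phi(t)\le1-\phi_c(t)+1/N,\qquad\widetilde\phi(t)\le\phi_c(e^\varepsilon t)+\sqrt{t/N}.
\]
Together with $\sum\nu_j\sigma_j\le C$ and Eqs.~\eqref{eq:trunc}--\eqref{eq:trunc2}, this yields
\begin{equation}\label{eq:mixture}
\big(b(\widetilde\phi)^2+\var_0(\widetilde\phi)\big)^{1/2}\le(1+1/\Lambda)\sqrt{\mathcal O}+\Lambda^C/\sqrt N.
\end{equation}

\emph{Step 3: the corresponding convex combination.} Apply Lemma~\ref{lem:lin} on $\z_1$ to all admissible $\lambda\in\mathcal G$. By Eq.~\eqref{eq:close}, none of these dictionary members is replaced by $0$. Put
\[
f_\pi:=\sum\pi_\lambda f^\lambda_{\z_1},\qquad h:=\bH^{1/2}(I-\widetilde\phi(\bH))f,\qquad Y:=\bH^{1/2}\sum\pi_\lambda g_\lambda(\bH)\xi.
\]
Since $\pi_\lambda\psi_\lambda\le1-\widetilde\phi$ and $\pi_\lambda\le\phi_c(e\lambda)$, we have $\pi_\lambda b(\phi_\lambda)\le b(\widetilde\phi)$ and $\pi_\lambda S_\lambda\le\sqrt e\,\phi_c(e\lambda)S_{e\lambda}$. Summing Eq.~\eqref{eq:lin} over the at most $C\Lambda^2$ grid points gives
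\begin{equation}\label{eq:sum}
\norm{f_\pi-f}_\bH\le\norm{h+Y}+C\Lambda^{-2}\big(b(\widetilde\phi)+W\big)+\Lambda^C/\sqrt N.
\end{equation}

The vector $Y$ is a mean of $|\z_1|\ge(1-3/\Lambda)N$ independent centred vectors. Each has second moment $N\var_0(\widetilde\phi)$ and covariance at most $MI$. Each has norm at most $C\sqrt N$, because $\widetilde\phi(t)\le\sqrt{Nt}$. Apply Lemma~\ref{lem:conc}(a) with $\epsilon=1/\Lambda$ and $t=3\Lambda$, both to $Y$ and to its component along the deterministic vector $h$. With probability at least $1-2N^{-3}$,
\[
\norm Y\le(1+C/\Lambda)\var_0(\widetilde\phi)^{1/2}+\Lambda^C/\sqrt N,\qquad|\langle h,Y\rangle|\le\norm h\,\Lambda^C/\sqrt N.
\]
Since $\norm h=b(\widetilde\phi)$, Eqs.~\eqref{eq:mixture} and~\eqref{eq:sum} give
\[
\norm{f_\pi-f}_\bH\le(1+C/\Lambda)\sqrt{\mathcal O}+\Lambda^C/\sqrt N.
\]
We square this and use Eqs.~\eqref{eq:sc} and~\eqref{eq:close} to obtain $\cE(f_\pi)\le(1+C/\Lambda)\mathcal O+\Lambda^C/N$. Lemma~\ref{lem:agg} transfers the bound to $\widehat f$. The total failure probability is at most $N^{-2}$. The bound in expectation follows from $\cE(\widehat f)\le\Lambda^C$.
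\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Use Pinsker's filter $\phi(t):=(1-(\lambda/t)^s)_+$ with $\lambda\le1$, and put $d:=\lambda^{-1/\alpha}$. Then $b(\phi)^2\le L^2\lambda^{2s}=L^2d^{-2a}$. By Eq.~\eqref{eq:fubini} and the substitution $u=(\lambda/t)^s$,
\[
N\var_\varepsilon(\phi)\le e^\varepsilon Dd\int_0^12u^{1/a}(1-u)\diff u+M=e^\varepsilon Dd\,\frac{2a^2}{(a+1)(2a+1)}+M.
\]
Further, $\sup_t\phi(t)^2\df_t\le\df_\lambda\le Cd$. This follows from Eq.~\eqref{eq:fubini} if $\alpha>1$, and from $\df_\lambda\le\Tr\bS/\lambda$ if $\alpha=1$. Choose $\lambda$ so that
\begin{equation}\label{eq:d}
d^{2a+1}=\frac{NL^2(a+1)(2a+1)}{Da}.
\end{equation}
Then $\mathcal O_\varepsilon(\phi)\le(1+C\varepsilon)\frac{Dda}{N(a+1)}=(1+C\varepsilon)C^*N^{-2a/(2a+1)}$. Now apply Theorem~\ref{thm:oracle}, whose remainder is smaller by a power of $N$.
\end{proof}

\subsection{The Variational Problem}

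From here on, Assumption~\ref{ass:centre} holds. Fix $\lambda\in\mathcal G$ with $\lambda\asymp N^{-\alpha/(2a+1)}$ and put $d:=\lambda^{-1/\alpha}$. Then $d/N\asymp\lambda^{2s}$.

\begin{lemma}\label{lem:var}
~
\begin{enumerate}
\item[(a)] $\cP_N\asymp d/N$.
\item[(b)] For matrices $\sM,\sM'$ of the same size,
\begin{align*}
\big|\sqrt{\Tr\sK(\sM)}-\sqrt{\Tr\sK(\sM')}\big|&\le C\norm{\sM-\sM'}_\HS,\\
|\Tr\sK(\sM)-\Tr\sK(\sM')|&\le C\operatorname{rank}(\sM-\sM').
\end{align*}
\item[(c)] For every $p$ there is a symmetric $p\times p$ matrix $\sK$ with $\norm\sK\le C$ and
\[
L^2\norm{(I-\sK\sJ)\sD^s}^2+N^{-1}\Tr(\sK\sJ\sK)\le\cP_N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $V(f^\circ)$ is bounded above and below, $C^{-1}I\preceq\sJ\preceq CI$. Moreover, $0\preceq\sK(\sM)\preceq\sJ^{-1}$ and $\sK(\sM)\preceq\sM\sM^\top$. Consider
\[
\Xi(\sK,\Omega):=\Tr\big[(I-\sK\sJ)\Omega(I-\sK\sJ)^\top\big]+\Tr(\sK\sJ\sK^\top).
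\]
For $\Omega=\sM\sM^\top$, this is strictly convex in $\sK$. The normal equation is $\sK(I+\sJ\Omega)=\Omega$. Its solution is $\sK(\sM)$, and the minimum value is $\Tr\sK(\sM)$.

(a) For feasible $\sM$, bound the first $\lceil d\rceil$ diagonal entries of $\sK(\sM)$ by $C$, and the others by those of $\sM\sM^\top$. This gives $\Tr\sK(\sM)\le Cd+CN\lambda^{2s}\le Cd$. For the converse, take for $\sM$ a small constant multiple of the identity of size $\lceil d\rceil$.

(b) The first bound follows from $\Tr\sK(\sM)\le\Xi(\sK(\sM'),\sM\sM^\top)$, the triangle inequality and symmetry. For the second, $\sK(\sM)-\sK(\sM')$ has norm at most $C$ and rank at most $4\operatorname{rank}(\sM-\sM')$.

(c) The function $\Xi$ is convex and coercive in $\sK$, and affine in $\Omega$ on the compact convex set $\{\Omega\succeq0:\Tr(\sD^{-2s}\Omega)\le NL^2\}$. It therefore has a saddle point $(\sK,\Omega)$. There $\sK=\sK(\Omega^{1/2})$, and $\max_{\Omega'}\Xi(\sK,\Omega')=\Tr\sK\le N\cP_N$. The maximum equals $N$ times the left-hand side in (c).
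\end{proof}

\subsection{Upper Bound in Theorem~\ref{thm:minimax}}

All estimates in this subsection are uniform over $\rho\in\cU_N$. Such a $\rho$ has $f=f^*$ and $B=\cE$. It satisfies Assumption~\ref{ass:source} with radius $L+\norm{v^\circ}$ and a fixed $M$. It also satisfies $\pm(\bH-\bT)\preceq C\gamma_N\bT$ and $\df_t\le Ct^{-1/\alpha}$.

We write $\epsilon_N$ for any quantity bounded by $\gamma_N^c$ with a constant $c>0$. Such quantities absorb factors $\Lambda^C$. We analyze the function $\check f$ in Eq.~\eqref{eq:onestep} for the fixed $\lambda$ and for
\[
\tau\asymp\Lambda^{12\alpha}\lambda,\qquad r-\Lambda^{-2}\le r'\le r,\qquad|L'-L|\le\Lambda^{-2}.
\]
Note that $t^{r'}\le e^{1/\Lambda}t^r$ for $t\ge1/N$.

\emph{Step 1: the pilot.} The parameter $\tau$ is $\gamma_N$-admissible, and $\lambda\ge\gamma_N^{-2}/N$. Apply Lemma~\ref{lem:lin} to $\tau$ on $\z_0$ with $\vartheta=\gamma_N$. Apply also Lemma~\ref{lem:conc}(b) to the empirical Hessian weighted by $1/V(f(x))$, and Lemma~\ref{lem:conc}(a) to the scalar $\Tr(\widehat\bH\bT_\lambda^{-1})$, whose summands lie in $[0,C/\lambda]$ and have mean at most $Cd$. With probability at least $1-N^{-2}$, we get $\norm{u-f}\le\epsilon_N$ and hence
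\begin{equation}\label{eq:ops}
\pm(\bA-\bT)\preceq\epsilon_N\bT_\lambda,\qquad\pm(\widetilde\bJ-\bJ)\preceq\epsilon_N\bT_\lambda,\qquad\Tr(\bA\bT_\lambda^{-1})\le Cd.
\end{equation}
We work on this event. We have $S_\tau\le C\Lambda^{-6}\lambda^s$ and $b(\phi_\tau)\le C\tau^s$. Eqs.~\eqref{eq:event}, \eqref{eq:lin} and~\eqref{eq:pf} therefore give
\begin{equation}\label{eq:pilot}
\norm{f-u-\psi_\tau(\bH)f}_{\bT_\lambda}\le C\Lambda^{-3}\lambda^s.
\end{equation}

Next, $\psi_\tau(\bH)f=\Theta(\bH)v'$, where $v'$ is obtained from $v$ by the spectral multiplier
\[
t^{r-r'}\big(1+t/(\Lambda\tau)\big)^{r'+1}\psi_\tau(t).
\]
On the spectrum of $\bH$, this multiplier is at most $1+o(1)$ for $t\le2\tau$, and it is $o(1)$ for $t>2\tau$. Since $v^\circ\perp\ker\bT$,
\[
\norm{1_{[0,2\tau]}(\bH)v^\circ}^2\le3\tau\langle v^\circ,\bH_\tau^{-1}v^\circ\rangle\le6\tau\langle v^\circ,\bT_\tau^{-1}v^\circ\rangle\to0.
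\]
Thus $\norm{v'}\le L+o(1)$.

\emph{Step 2: stability of the criterion.} Let $\bA'\in\{\bA,\bH\}$ and $\tau_1:=\Lambda\tau$. Put $Y':=\tau_1(\bA'+\tau_1)^{-1}$ and $Y:=\tau_1\bT_{\tau_1}^{-1}$. Then $\Theta(\bA')=\tau_1^{r'}Y'(I-Y')^{r'}$, and likewise for $\bT$. The resolvent identity gives $\norm{\bT_{\tau_1}^{1/2}(Y'-Y)}\le\epsilon_N\sqrt{\tau_1}$, and in particular $\norm{Y'-Y}\le\epsilon_N$.

Positive operators satisfy $\norm{X^c-X'^c}\le\norm{X-X'}^c$ for $c\in(0,1]$ \citep[Theorem~X.1.1]{bhatia}. Taking $c=r'/\lceil r'\rceil$ and telescoping gives $\norm{(I-Y')^{r'}-(I-Y)^{r'}}\le\epsilon_N$. Since $\norm{\bT_{\tau_1}^{1/2}Y}\le\sqrt{\tau_1}$, we conclude that
\begin{equation}\label{eq:theta}
\norm{\bT_\lambda^{1/2}(\Theta(\bA')-\Theta(\bT))}\le\epsilon_N\lambda^s,\qquad\norm{\bT_\lambda^{1/2}\Theta(\bT)}\le\Lambda^C\lambda^s.
\end{equation}

Every feasible $\bG$ satisfies $\norm{\bT_\lambda^{1/2}\bG\bT_\lambda^{1/2}}\le2\Lambda^2$. Let $h$ be a unit vector. By Eqs.~\eqref{eq:ops} and~\eqref{eq:theta}, the vectors $(I-\bG\widetilde\bJ)\Theta(\bA)h$ and $(I-\bG\bJ)\Theta(\bT)h$ have $\bT_\lambda$-norm at most $\Lambda^C\lambda^s$, and they differ by at most $\epsilon_N\lambda^s$ in that norm. Also,
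\[
|\Tr(\bA\bG\widetilde\bJ\bG^*)-\Tr(\bT\bG\bJ\bG^*)|\le\epsilon_N\big(\Tr(\bA\bT_\lambda^{-1})+\Tr(\bJ\bT_\lambda^{-1})\big)\le\epsilon_Nd.
\]
Consequently, for all feasible $\bG$,
\begin{equation}\label{eq:stable}
|\mathcal C(\bG;\bA,\widetilde\bJ)-\mathcal C(\bG;\bT,\bJ)|\le\epsilon_N\cP_N.
\end{equation}

\emph{Step 3: a good feasible operator.} Let $p:=\#\{j:\sigma_j\ge\lambda/\Lambda\}$. Take $\sK$ from Lemma~\ref{lem:var}(c) and put $\bG_0:=\sum_{i,j\le p}\sK_{ij}\,e_i\otimes e_j$. Then $\norm{\bT_\lambda^{1/2}\bG_0\bT_\lambda^{1/2}}\le(1+\Lambda)\norm\sK$, so $\bG_0$ is feasible. We have $\Tr(\bT\bG_0\bJ\bG_0)=\Tr(\sK\sJ\sK)$.

On the span of $e_1,\dots,e_p$, the operator $\bG_0\bJ$ has matrix $\sK\sJ$, and $\Theta(\sigma_j)\le e^{1/\Lambda}\sigma_j^r$. For unit vectors $h$ orthogonal to this span, $\norm{\Theta(\bT)h}_\bT\le C(\lambda/\Lambda)^s$. Moreover, $\norm{\bG_0\bJ h'}_\bT\le C\norm{h'}_\bT$ for all $h'$. Hence $\mathcal C(\bG_0;\bT,\bJ)\le(1+o(1))\cP_N$. By Eq.~\eqref{eq:stable},
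\begin{equation}\label{eq:Ghat}
\mathcal C(\widehat\bG;\bT,\bJ)\le(1+o(1))\cP_N.
\end{equation}

\emph{Step 4: the risk.} Condition on $\z_0$. By Eq.~\eqref{eq:score} and the mean value theorem for $\eta$, we have $\E\xi_u=\bJ'(u-f)$ for an operator $\bJ'$ with $\pm(\bJ'-\bJ)\preceq\epsilon_N\bT$. Each summand of $\xi_u$ has covariance at most $(1+o(1))\bJ$. Write
\[
f-\check f=(I-\widehat\bG\bJ')(f-u)+\widehat\bG(\xi_u-\E\xi_u).
\]
The operator $I-\widehat\bG\bJ'$ has norm at most $C\Lambda^2$ with respect to $\norm\cdot_{\bT_\lambda}$. By Eqs.~\eqref{eq:pilot} and~\eqref{eq:theta}, the first term equals $(I-\widehat\bG\bJ)\Theta(\bT)v'$ up to $o(\lambda^s)$ in that norm. The second term is centred. Using Eq.~\eqref{eq:Ghat}, we obtain
\[
\E\big[\norm{\check f-f}_\bT^2\,\big|\,\z_0\big]\le(1+o(1))\,\mathcal C(\widehat\bG;\bT,\bJ)+o(\cP_N)\le(1+o(1))\cP_N.
\]

Lemma~\ref{lem:conc}(a) gives $\norm{\xi_u-\E\xi_u}_{\bT_\lambda^{-1}}\le\Lambda^C\lambda^s$ with probability at least $1-N^{-2}$. On this event, $\norm{\check f-f}\le\Lambda^C\lambda^r\to0$. So $\check f$ is not replaced by $0$, and $\cE(\check f)\le(1+o(1))\norm{\check f-f}_\bT^2$ by Eq.~\eqref{eq:sc}. Lemma~\ref{lem:agg} now gives
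\[
\E\,\cE(\widehat f)\le(1+o(1))\cP_N+\Lambda^C/N=(1+o(1))\cP_N.
\]
This proves the upper bound.\qed

\subsection{Lower Bound in Theorem~\ref{thm:minimax}}

We first bound a Bayes risk in a model with fixed marginal $\rho^\circ_\X$. The members of this model need not have balanced labels, and they need not satisfy the source condition for their own Hessian. We then restore both properties by changes of size $o(N^{-1/2})$, which $N$ observations cannot detect. Fix $\epsilon\in(0,\frac12)$.

\emph{Step 1: a nearly optimal matrix.} Take a feasible $\sM$ in Eq.~\eqref{eq:PN} with $\Tr\sK(\sM)\ge(1-\epsilon)N\cP_N$, and let $A>1$. We make three changes, none of which increases $\norm{\sD^{-s}\sM}_\HS$.
\begin{itemize}
\item Set the rows with $\sigma_j<\lambda/A$ to zero. Their total squared norm is at most $CA^{-2s}d$.
\item Set the rows with $\sigma_j>A\lambda$ to zero. There are at most $CA^{-1/\alpha}d$ of them. Afterwards, $\norm\sM_\HS^2\le CA^{2s}d$.
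\item Set the singular values above $A^{s+1}$ to zero. There are at most $CA^{-2}d$ of them.
\end{itemize}
By Lemma~\ref{lem:var}(a,b), for a large enough $A=A(\epsilon)$, at least a fraction $1-\epsilon$ of $\Tr\sK(\sM)$ remains. Since $\sK(\sM)$ depends only on $\sM\sM^\top$, we may finally replace $\sM$ by $(1-\epsilon)(\sM\sM^\top)^{1/2}$.

From now on, constants may depend on $\epsilon$. The rows and columns of $\sM$ are supported on $\mathcal J:=\{j:\lambda/A\le\sigma_j\le A\lambda\}$. We have $|\mathcal J|\le Cd$, $\min\mathcal J\to\infty$, and
\[
\norm\sM\le C,\qquad\norm{\sD^{-s}\sM}_\HS\le(1-\epsilon)L\sqrt N,\qquad\Tr\sK(\sM)\ge(1-\epsilon)^4N\cP_N.
\]

\emph{Step 2: the prior.} Let $U=(U_j)_{j\in\mathcal J}$ have independent coordinates with a common smooth, compactly supported density. We choose it with mean zero, variance at most $1$ and Fisher information at most $1+\epsilon$, for example by smoothly truncating a Gaussian. Put
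\[
\theta:=N^{-1/2}\sum_j(\sM U)_je_j.
\]
Surely, $\norm\theta_\mu\le C\lambda^s$, $\norm\theta\le C\lambda^r$ and $\norm{\bT^{-r}\theta}\le C$. The quadratic form $\norm{\bT^{-r}\theta}^2=N^{-1}|\sD^{-s}\sM U|^2$ has mean at most $(1-\epsilon)^2L^2$. Its matrix has norm at most $C/d$, so its variance is at most $C/d$. Therefore
\begin{equation}\label{eq:radius}
\norm{\bT^{-r}\theta}\le(1-\epsilon/2)L\quad\text{with probability tending to one.}
\end{equation}
The function $\sum_{j\in\mathcal J}e_j(x)^2$ is bounded by $A\kappa^2/\lambda$ and has $\mu$-integral $|\mathcal J|$. Hence
\begin{equation}\label{eq:fourth}
\E\int|\theta|^4\diff\mu\le\frac C{N^2}\int\Big(\sum_{j\in\mathcal J}e_j^2\Big)^2\diff\mu\le\frac{Cd}{N^2\lambda}\le\frac{C\lambda^{2r}}N.
\end{equation}
For a Hilbert--Schmidt operator $F$ from $L^2(\mu)$ to a Hilbert space,
\begin{equation}\label{eq:hs}
N\,\E\norm{F\theta}^2\le C\sum_{j\in\mathcal J}\norm{Fe_j}^2.
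\end{equation}
The right-hand side is at most $C\norm F_\HS^2$, and it tends to zero for fixed $F$.

Let $\rho_\theta$ have marginal $\rho^\circ_\X$ and $\rho_\theta(y=1|x)=\eta(f^\circ(x)+\theta(x))$. The Fisher information about $U$ in $N$ draws from $\rho_\theta$ is at most $(1+o(1))\sM^\top\sJ\sM$, uniformly in $U$. The van Trees inequality \citep{gill} states that the Bayes error matrix of any estimator of $\sM U$ is at least $\sM\mathsf F^{-1}\sM^\top$, where $\mathsf F$ is the information of the prior plus the mean information of the sample. Thus every estimator $\widehat\theta$ satisfies
\begin{equation}\label{eq:bayes}
\E\,\E_{\rho_\theta}\norm{\widehat\theta-\theta}_\mu^2\ge\frac{\Tr\sK(\sM)}{(1+\epsilon)N}\ge\frac{(1-\epsilon)^4}{1+\epsilon}\,\cP_N.
\end{equation}

\emph{Step 3: the movement of the Hessian.} Put $\mathrm d\mu_\theta:=w(f^\circ+\theta)\diff\rho^\circ_\X=(1+h)\diff\mu$. Here $|h-c\theta|\le C\theta^2$ with the bounded function $c:=(w'/w)(f^\circ)$. The Hessian of $\rho_\theta$ at its Bayes classifier is $\bT_\theta:=\int k_x\otimes k_x\diff\mu_\theta$. We claim that
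\begin{equation}\label{eq:claim}
\E\,\norm{(\bT_\theta^r-\bT^r)v}_\mu=o(N^{-1/2})\qquad\text{for }v=v^\circ\text{ and for }v=\bT^{-r}\theta.
\end{equation}

Let $\Gamma$ be the boundary of the triangle with vertices $0$ and $4\norm\bT(1\pm\mathrm i)$. For $z\in\Gamma$ and $\sigma\in[0,2\norm\bT]$ we have $|z-\sigma|\ge(|z|+\sigma)/C$. Cauchy's formula, which converges at $0$ because $r>0$, gives
\[
(\bT_\theta^r-\bT^r)v=\frac1{2\pi\mathrm i}\oint_\Gamma z^{r-1}(z-\bT_\theta)^{-1}(\bT_\theta-\bT)v_z\diff z,\qquad v_z:=z(z-\bT)^{-1}v.
\]
Define $F_z\varphi:=\bT_{|z|}^{-1/2}\int\varphi(x)k_x\diff\mu$. Then
\[
\norm{F_z\varphi}\le\min\big\{\norm\varphi_\mu,\ \kappa|z|^{-1/2}\norm\varphi_{L^1(\mu)}\big\}.
\]
Since $\bT/2\preceq\bT_\theta\preceq2\bT$, the contour formula implies
\[
\norm{(\bT_\theta^r-\bT^r)v}_\mu\le C\oint_\Gamma|z|^{r-1}\norm{F_z(hv_z)}\,|\mathrm dz|.
\]
By dominated convergence, it suffices to show that $\sqrt N\,\E\norm{F_z(hv_z)}$ is bounded uniformly in $z$ and $N$, and that it tends to zero for each $z\ne0$.

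Let $v=v^\circ$. Then $v_z$ is deterministic, with $\sup_x|v_z(x)|\le C$ and $\norm{v_z}_\mu^2\le C|z|$. By Eq.~\eqref{eq:fourth}, the part $h-c\theta$ contributes at most $C\lambda^r$. The operator $\varphi\mapsto F_z(cv_z\varphi)$ does not depend on $N$, and its squared Hilbert--Schmidt norm is at most $\kappa^2|z|^{-1}\norm{cv_z}_\mu^2\le C$. So Eq.~\eqref{eq:hs} gives both properties for the part $c\theta$.

Let $v=\bT^{-r}\theta$. Then $\lambda^rv_z$ has the same form as $\theta$, with $\sM$ multiplied from the left by a diagonal matrix of norm at most $C$. So it also satisfies Eq.~\eqref{eq:fourth}, and the Cauchy--Schwarz inequality gives $\E\norm{hv_z}_\mu^2\le C/N$. This is the uniform bound. For the convergence, note that
\[
\sqrt N\norm{hv_z}_{L^1(\mu)}\le C\sqrt N\lambda^{2s-r}\le C\sqrt{d\lambda}\to0,
\]
because $\alpha>1$. This proves Eq.~\eqref{eq:claim}.

\emph{Step 4: a nearby member of $\cU_N$.} Every element of $\cH$ lies in the $L^2(\mu)$-closed span of the $e_j$. As $\chi'>0$ and $\cH$ contains a positive function, there is an index $j_0$ with $\int\chi'(f^\circ)e_{j_0}\diff\mu\ne0$. For $|\delta|\le N^{-1/2}$, put
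\[
f_{\theta,\delta}:=\bT_\theta^r\big(v^\circ+\bT^{-r}\theta+\delta e_{j_0}\big),\qquad\Phi(\delta):=\int\chi(f_{\theta,\delta})\diff\mu_\theta.
\]
We have $\norm{\bT_\theta-\bT}\le C\lambda^r$. By the H\"older continuity of operator powers used above, $\norm{\bT_\theta^r-\bT^r}$ and $\norm{f_{\theta,\delta}-f^\circ}$ are surely bounded by a negative power of $N$. In particular, $\Phi'(\delta)$ converges uniformly to $\sigma_{j_0}^r\int\chi'(f^\circ)e_{j_0}\diff\mu\ne0$.

Let $o_P$ refer to the prior. Eq.~\eqref{eq:claim} gives $\norm{f_{\theta,0}-f^\circ-\theta}_\mu=o_P(N^{-1/2})$. The labels are balanced under $\rho^\circ$, and therefore
\[
\Phi(0)=\int\big(\eta(f^\circ+\theta)-\eta(f^\circ)\big)\diff\rho^\circ_\X+o_P(N^{-1/2})=o_P(N^{-1/2}).
\]
In the last step we used Eq.~\eqref{eq:hs} for the linear term in $\theta$ and Eq.~\eqref{eq:fourth} for the remainder. With probability tending to one, $\Phi$ thus has a unique zero $\delta_\theta$, and $\delta_\theta=o_P(N^{-1/2})$. The function $f_\theta:=f_{\theta,\delta_\theta}$ satisfies
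\begin{equation}\label{eq:repair}
\norm{f_\theta-f^\circ-\theta}_\mu=o_P(N^{-1/2}).
\end{equation}

Let $\rho'_\theta$ have marginal $Z^{-1}w(f_\theta)^{-1}\diff\mu_\theta$, where $Z$ is the normalizing constant, and let $\rho'_\theta(y=1|x)=\eta(f_\theta(x))$. By Eq.~\eqref{eq:repair}, $Z=1+o_P(N^{-1/2})$. The equation $\Phi(\delta_\theta)=0$ says that the labels are balanced, so $\rho'_\theta$ is a pair $(P,Q)$. Its Bayes classifier is $f_\theta$, and its Hessian is $\bT_\theta/Z$. The source condition therefore holds with
\[
v=Z^r\big(v^\circ+\bT^{-r}\theta+\delta_\theta e_{j_0}\big).
\]
Both $\norm{f_\theta-f^\circ}$ and $\sup|\log(\mathrm d\rho'_\theta/\mathrm d\rho^\circ)|$ are bounded by a negative power of $N$, and hence by $\gamma_N$. By Eq.~\eqref{eq:radius}, $\rho'_\theta\in\cU_N$ with probability tending to one.

Furthermore,
\[
|\mathrm d\rho'_\theta/\mathrm d\rho_\theta-1|\le C\big(|Z-1|+|f_\theta-f^\circ-\theta|\big).
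\]
The chi-square divergence of $\rho'_\theta$ from $\rho_\theta$ is thus $o_P(1/N)$. So the total variation distance between their $N$-fold products is $o_P(1)$.

\emph{Step 5: conclusion.} Let $\widetilde f$ be any estimator. Clip $\widetilde f(x)$ to the interval with endpoints $f^\circ(x)\pm\kappa\gamma_N$. By convexity of the conditional risk, this does not increase $B(\widetilde f)$ for any $\rho\in\cU_N$. After clipping, Taylor's formula gives $B(\widetilde f)\ge(1-o(1))\norm{\widetilde f-f^*}_\mu^2$, uniformly on $\cU_N$.

Let $\widehat\theta$ be the $L^2(\mu)$-projection of $\widetilde f-f^\circ$ onto the convex hull of the support of $\theta$. Then
\[
\norm{\widehat\theta-\theta}_\mu^2\le C\cP_N,\qquad\norm{\widehat\theta-\theta}_\mu\le\norm{\widetilde f-f_\theta}_\mu+\norm{f_\theta-f^\circ-\theta}_\mu.
\]
By the first bound, discarding the exceptional values of $\theta$ and replacing $\rho_\theta$ by $\rho'_\theta$ changes the Bayes risk by $o(\cP_N)$. The second bound and Eq.~\eqref{eq:repair} then give
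\[
\E\,\E_{\rho_\theta}\norm{\widehat\theta-\theta}_\mu^2\le(1+o(1))\sup_{\rho\in\cU_N}\E\,B(\widetilde f)+o(\cP_N),
\]
uniformly in $\widetilde f$. Combine this with Eq.~\eqref{eq:bayes}, let $N\to\infty$, and then let $\epsilon\to0$. Together with the upper bound and Lemma~\ref{lem:var}(a), this proves Theorem~\ref{thm:minimax}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:pinsker}]
Here $\sJ=I/V_0$. Let $\phi$ be Pinsker's filter, with $d=\lambda^{-1/\alpha}$ as in Eq.~\eqref{eq:d}. Inserting $\sK=V_0\operatorname{diag}(\phi(\sigma_j))$ into $\Xi$ gives
\[
\cP_N\le L^2\lambda^{2s}+\frac{V_0}N\sum_j\phi(\sigma_j)^2\sim C^*N^{-2a/(2a+1)},
\]
by the calculation in the proof of Theorem~\ref{thm:rate}. Conversely, take the diagonal matrix with $\sM_{jj}^2=V_0((\sigma_j/\lambda)^s-1)_+$. Then
\[
\norm{\sD^{-s}\sM}_\HS^2\sim Dd^{2a+1}\int_0^1(u^a-u^{2a})\diff u=NL^2,\qquad
\Tr\sK(\sM)=V_0\sum_j\phi(\sigma_j)\sim\frac{Dda}{a+1}.
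\]
Rescaling $\sM$ by a factor $1-o(1)$ makes it feasible and gives the matching lower bound.

For the last claim, every $\rho\in\cU_N$ satisfies $\bS\preceq(1+o(1))V_0\bH$ and $\bH\preceq(1+o(1))\bT$. By the min-max principle,
\[
\cN(t)\le(1+o(1))V_0\,\#\{j:\sigma_j\ge(1-o(1))t\}\le D't^{-1/\alpha}+M
\]
for a suitable $M$. If $v^\circ=0$, the source condition with radius $L$ is part of the definition of $\cU_N$.
\end{proof}

\section{Conclusion and Future Work}

For density ratio estimation with self-concordant losses, we determined the local minimax Bregman risk up to a factor $1+o(1)$. One estimator attains it for every regularity index $r>0$ and every capacity index $\alpha>1$, so adaptation costs nothing even in the constant. The same estimator competes with the best monotone spectral filter for each individual target.

The results are asymptotic in nature. We have not optimized the logarithmic factors, and the thresholds $N_0$ produced by the proofs are very large. Versions for moderate sample sizes remain open. So do exact constants when the risk has no minimizer in $\cH$, and KuLSIF with an unbounded density ratio.

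\end{document}
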